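# Exact sparsity and asymptotic optimality of penalised quadrature-sparsification

Claude

*Autonomous unpublished manuscript*

**Abstract.** The sparsification of a quadrature by $\ell^1$-penalised minimisation of the squared-kernel discrepancy is analysed for the Gaussian kernel and $N$ random, or slightly perturbed, points in a $d$-dimensional cube. The number of points selected is determined, with its leading constant, simultaneously for all sizes between a power of $\log N$ and $N$ divided by such a power. When the trace is penalised, the solution has $(2^d+o(1))\,l$ support points, where $l$ is the rank of the spectral truncation with the same trace. It recovers the first $(1-o(1))\,l$ eigenpairs, and no quadrature on the same points, even with signed weights, is as accurate and asymptotically smaller. The convex program therefore solves the best-subset problem up to a factor $1+o(1)$. For a scale of analytic penalisation directions, the exact loss factor is computed; the trace lies at the boundary of the optimal range. The selected points follow the arcsine law, whatever the density of the data.

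**Key words.** sparse quadrature, spectral approximation, Gaussian kernel, squared-kernel discrepancy, penalisation direction, best-subset selection.

**AMS subject classifications.** 47G10, 41A55, 46E22, 90C20

## 1. Introduction.

This work determines how many points are kept by the quadrature-sparsification method of Gauthier and Suykens [5], and compares this number with the smallest one possible.

### 1.1. Motivations.

The main eigenpairs of an integral operator $T_\mu$ can be approximated by those of $T_\nu$, where $\nu$ is carried by a few of the points of $\mu$. Choosing these points is a combinatorial problem. In [5] it is replaced by a quadratic program, which adds a weighted $\ell^1$ penalty to the squared Hilbert-Schmidt error. Three questions remain.

- How much is lost in this relaxation? The incoherence conditions of sparse recovery fail badly for a Gaussian kernel.
- Why does the number of accurate eigendirections follow the rank of the spectral truncation with the same trace, as observed in [5, Figure 10.7]?
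- Which penalisation directions are efficient? This is posed as an open problem in [5, Section 12].

Good sparse quadratures are known to exist. Carathéodory-Tchakaloff compression matches a prescribed space of functions [14, 7]. Neumayer, Schäfer and Ullrich [11] obtain the optimal worst-case spectral rate with positive weights and constant oversampling. These results concern other algorithms, and do not identify the best subset of a given sample.

Analyticity has long been used to limit the support of the solution to a convex program. Steinwart [15] obtains limiting fractions of support vectors. For Gaussian-mixture likelihoods, logarithmic support bounds were proved in dimension one [13], and have recently been extended to all dimensions [6]. After a random reweighting, Jiang [8] bounds the support by a constant multiple of an effective dimension. Leading constants are known in dimension one, for the peak-constrained Gaussian channel [1, 4]. There, the exact solution has polynomially more atoms than are needed for near-optimality [2], so the efficiency of such a program cannot be taken for granted.

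### 1.2. Contribution and organisation of the paper.

We answer the three questions for a fixed Gaussian kernel, in every dimension, in the high-accuracy regime. Theorem 3.1 gives the size of the solution and its ratio to the optimal size. Theorem 3.2 gives the distribution of the selected points. Theorem 4.1 relates the trace-penalised solution to the spectrum of $T_\mu$. To our knowledge, neither the leading constant nor the asymptotic exactness of the relaxation was known.

The lower and upper bounds share one principle: a random measure cannot integrate to almost zero every function of a large space chosen from few of its points (Lemma 5.1). This forces any accurate quadrature to be large. Through the optimality conditions, it also keeps the solution from accumulating points where its dual function is very flat, which is where a count of zeros fails.

Randomness of the input is used in related ways in [12, 8]. We also use the symmetrisation of Vapnik and Chervonenkis [17], a growth estimate in the manner of Donnelly and Fefferman [3], and a localisation in the manner of Landau [9].

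Section 2 sets the framework, and Sections 3 and 4 state the main results. Sections 5 and 6 give the lower and upper bounds, and Section 7 concludes. Appendix A collects estimates on polynomials and analytic functions, and Appendix B contains the proofs.

## 2. Notations, recalls and theoretical background.

Let $\mathcal X=[-1,1]^d$ and $K(x,y)=\exp(-\gamma|x-y|^2/2)$, with $d$ and $\gamma>0$ fixed. The reproducing kernel Hilbert spaces of $K$ and $K^2$ are $\mathcal H$ and $\mathcal G$. We write $\|\cdot\|$ for the supremum norm on $\mathcal X$, and $|F|$ for the volume of $F\subset\mathcal X$.

### 2.1. The penalised problem.

For a finite signed measure $\tau$, let $T_\tau f=\int K(\cdot,y)f(y)\,d\tau(y)$ on $\mathcal H$, and let $g_\tau=\int K^2(\cdot,y)\,d\tau(y)$. Then $(f|g_\tau)_{\mathcal G}=\int f\,d\tau$. By [5, Lemma 2.1] and bilinearity, the squared-kernel discrepancy is
$$D_{K^2}(\mu,\nu)=\|T_\mu-T_\nu\|_{\mathrm{HS}(\mathcal H)}^2=\|g_\mu-g_\nu\|_{\mathcal G}^2 .$$

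Let $\mu=\sum_{i=1}^N\omega_i\delta_{x_i}$ be a probability measure on a set $\mathcal S$ of distinct points. Given $\alpha>0$ and a continuous $w:\mathcal X\to(0,\infty)$, consider
$$\underset{\nu\ge0,\ \operatorname{supp}\nu\subset\mathcal S}{\text{minimise}}\quad \tfrac12D_{K^2}(\mu,\nu)+\alpha\int w\,d\nu. \tag{2.1}$$
This is problem (5.1) of [5], with penalisation direction $(w(x_i))_i$. The choice $w=1$ penalises the trace.

The solution $\nu_\alpha$ is unique. Let $I_\alpha$ index its support, and put $n_\alpha=\#I_\alpha$ and $g_\alpha=g_\mu-g_{\nu_\alpha}$. The optimality conditions read
$$g_\alpha(x_i)\le\alpha w(x_i)\ \text{ for all } i,\quad\text{with equality for } i\in I_\alpha. \tag{2.2}$$
Consequently,
$$\|g_\alpha\|_{\mathcal G}^2\le\alpha\int w\,d(\mu-\nu_\alpha),\qquad \nu_\alpha(\mathcal X)\le\frac{\max w}{\min w}. \tag{2.3}$$

Our benchmark is the *best-subset size*
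$$n_\alpha^*=\min\big\{\#\operatorname{supp}\nu:\ \nu\text{ signed, supported in }\mathcal S,\ D_{K^2}(\mu,\nu)\le D_{K^2}(\mu,\nu_\alpha)\big\}.$$

### 2.2. The initial measure.

Put $L=\log N$. An event holds *with high probability* (w.h.p.) if its probability tends to one as $N\to\infty$. We assume throughout that, for some constant $B\ge1$:

**(H1)** the points $x_i$ are independent, with densities at most $N^B$, and the weights are deterministic, with $\omega_i\ge N^{-B}$;

**(H2)** the following event $\mathcal E$ holds w.h.p.: every axis-parallel cube in $\mathcal X$ of volume $L^B/N$ contains between $1$ and $L^{2B}$ points.

These assumptions cover the empirical measure of an i.i.d. sample whose density is bounded above and below. They also cover a grid or a Halton set whose points are moved by independent uniform noise of size $N^{-10}$, say.

The constants $C,c>0$, and those in $O(\cdot)$, depend only on $d,\gamma,B$ and $w$. We always take $N$ large. For $b>0$, define
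$$\mathcal J_b=\{t>0:\ L^b\le t^d\le NL^{-b}\}.$$

### 2.3. Polynomials and the Gaussian kernel.

Let $\mathcal P_j$ be the space of polynomials of total degree at most $j$, and let $R_j=\binom{j+d}{d}$ be its dimension. Put $G(x)=e^{-\gamma|x|^2}$. The functions $G(x)x^\beta$ form an orthogonal basis of $\mathcal G$, with squared norms $\beta!/(2\gamma)^{|\beta|}$; see [16, Section 4.4].

Expanding in Chebyshev polynomials shows that the coefficients of $p\in\mathcal P_j$ are at most $C^j\|p\|$. Hence
$$\|Gp\|_{\mathcal G}\le C^jj^{j/2}\|p\|. \tag{2.4}$$
Let $\Pi_j$ be the orthogonal projection onto $G\mathcal P_j$. The Cauchy-Schwarz inequality and duality give
$$\|f-\Pi_jf\|\le C^jj^{-j/2}\|f\|_{\mathcal G},\qquad \|g_\tau-\Pi_jg_\tau\|_{\mathcal G}\le C^jj^{-j/2}|\tau|(\mathcal X). \tag{2.5}$$
The same estimates hold in $\mathcal H$, with $\sqrt G$ in place of $G$.

Factors $C^m$ will be absorbed by small changes of degree. If $j=m(1+t/\log m)+O(1)$ and $|t|\le\frac12\log m$, then
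$$j\log j=m\log m+tm+O(m). \tag{2.6}$$

## 3. Sparsity and penalisation direction.

**Definition 3.1.** Let $w>0$ be real-analytic near $\mathcal X$. Put $h=w/G$ and $E_j=\min_{p\in\mathcal P_j}\|h-p\|$. We say that $w$ has *index* $\theta\in[0,1)$ if
$$C^{-j}j^{-\theta j}\le E_j\le C^jj^{-\theta j}\qquad\text{for all } j\ge1.$$

**Remark 3.1.** The trace direction $w=1$ has index $1/2$. Every index occurs, with $h(x)=\sum_{i\text{ even}}(i!)^{-\theta}(x_1/2)^i$. In both cases the upper bound follows by truncating the series. For the lower bound, restrict $h$ to the first axis and apply, with $i$ even, Bernstein's criterion: a function with $\varphi^{(i)}\ge a\,i!$ on $[-1,1]$ is at distance at least $2^{1-i}a$ from the polynomials of degree less than $i$. ◁

From now on, $w$ has index $\theta$. For $0<\alpha\le1$, we define $m=m(\alpha)\ge1$ by
$$\alpha=m^{-(1-\theta)m}.$$

**Theorem 3.1.** *There is a constant $A$ such that w.h.p., simultaneously for all $\alpha$ with $m\in\mathcal J_A$,*
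$$n_\alpha=\frac{m^d}{d!}\Big(1+O\Big(\frac{\log L}{\log m}\Big)\Big),\qquad 
\frac{n_\alpha}{n_\alpha^*}=\max\Big\{1,\frac1{2-2\theta}\Big\}^d\Big(1+O\Big(\frac{\log L}{\log m}\Big)\Big).$$
*The same holds if only positive measures are allowed in the definition of $n_\alpha^*$.*

A direction of index $\theta$ is thus asymptotically optimal if and only if $\theta\le1/2$. All the optimal directions give the same trade-off to leading order. The loss diverges as $\theta\to1$, in agreement with [5, Lemma 9.1]: for $w=g_\mu$, the function $h$ has exponential type and there is no sparsity at all.

**Remark 3.2.** Proposition 6.2 also covers the beginning of the regularisation path. For $\theta\le1/2$ and $\varepsilon>0$, there is therefore a constant $A_\varepsilon$ such that, w.h.p.,
$$n_\alpha\le(1+\varepsilon)\,n_\alpha^*+(\log N)^{A_\varepsilon}\qquad\text{for all }\alpha\text{ with } m^d\le NL^{-A}.\qquad ◁$$

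**Theorem 3.2.** *For every $\delta>0$ there is a constant $A_\delta$ such that the following holds w.h.p. For all $\alpha$ with $m\in\mathcal J_{A_\delta}$, the measure $n_\alpha^{-1}\sum_{i\in I_\alpha}\delta_{x_i}$ is within 1-Wasserstein distance $\delta$ of the arcsine law*
$$\prod_{s=1}^d\frac{dy_s}{\pi\sqrt{1-y_s^2}}.$$

To leading order, the density of the data is carried by the weights alone.

## 4. Penalising the trace.

Take $w=1$ and let $\varkappa=\operatorname{trace}(T_{\nu_\alpha})=\nu_\alpha(\mathcal X)$. Let $\lambda_1\ge\lambda_2\ge\cdots$ be the eigenvalues of $T_\mu$, and put
$$l=\max\{k:\ \lambda_1+\dots+\lambda_k\le\varkappa\}.$$
Let $e_k$ be the $k$-th eigenfunction of $T_{\nu_\alpha}$, normalised in $\mathcal H$. The first two geometric approximate eigenvalues of [5] are $\hat\lambda_k^{[1]}=(e_k|T_\mu e_k)_{\mathcal H}$ and $\hat\lambda_k^{[2]}=\|T_\mu e_k\|_{\mathcal H}$. Their agreement is the accuracy test used in [5, Figure 10.7].

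**Theorem 4.1.** *There are constants $A$ and $C$ such that w.h.p., for all $\alpha$ with $L^A\le l\le NL^{-A}$:*

*(a) $\|T_\mu-T_{\nu_\alpha}\|_{\mathrm{HS}(\mathcal H)}\le1-\varkappa\le\sum_{k>l}\lambda_k$;*

*(b) for $k\le(1-C/\log l)\,l$, both $\hat\lambda_k^{[1]}/\lambda_k$ and $\hat\lambda_k^{[2]}/\lambda_k$ are within $2\exp(-l^{1/d})$ of $1$;*

*(c) $n_\alpha=2^d\,l\,\big(1+O(\log L/\log l)\big)$;*

*(d) every signed measure $\nu$ on $\mathcal S$ with $\|T_\mu-T_\nu\|_{\mathrm{op}}\le1-\varkappa$ has at least $2^d\,l\,(1-C/\log l)$ support points.*

**Remark 4.1.** In the two-dimensional example of [5, Section 10.4], solutions with 160, 276 and 407 points have 34, 66 and 100 eigendirections passing the test at level $0.8$. The ratios are $4.7$, $4.2$ and $4.1$, close to $2^2$. This example is far too small for the theorem to apply, so the agreement is only indicative. ◁

## 5. Lower bound on the number of points.

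**Lemma 5.1.** *For every $b\ge1$ there is $b'$ with the following property. Let $j\in\mathcal J_{b'}$ be an integer, and let $I$ be a fixed set of at most $j^d$ indices. Let $U\subset\mathcal P_j$ be a subspace depending measurably on $(x_i)_{i\in I}$ only. Then the probability that $\mathcal E$ holds, that $\dim U\ge j^dL^{-b}$, and that*
$$\Big|\int u\,d\mu\Big|\le e^{-L^{b+2}}\|u\|\qquad\text{for all } u\in U,$$
*is at most $N^{-3j^d}$.*

This probability is small enough for a union bound over all supports. Set $w_0=0$ if $\theta\le1/2$, and $w_0=w$ otherwise.

**Lemma 5.2.** *We have $w_0\in\mathcal G$ and*
$$\|g_\alpha-\alpha w_0\|_{\mathcal G}\le C^mm^{-m/2}.$$
*For $\theta\le1/2$ this holds for all $m\ge1$. For $\theta>1/2$ it holds on $\mathcal E$, for $m\in\mathcal J_b$ with $b$ large enough.*

The next statement is localised, so as to yield Theorem 3.2 as well.

**Proposition 5.1.** *There are constants $C_0,b_0$ with the following property. Let $X_j\subset\mathcal X$ be deterministic Borel sets, and let $W_j\subset\mathcal P_j$ be deterministic subspaces whose elements satisfy $|p|\le e^{-\sqrt j}\|p\|$ on $\mathcal X\setminus X_j$. Then the following holds w.h.p., for all integers $j\in\mathcal J_{b_0}$. If a signed measure $\nu$ on $\mathcal S$ has at most $(2j)^d$ support points, and satisfies $|\nu|(\mathcal X\setminus X_j)\le N$ and*
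$$\min_{t\in\mathbb R}\|g_\mu-g_\nu-tw_0\|_{\mathcal G}\le C_0^{-j}j^{-j/2}, \tag{5.1}$$
*then it has at least $\dim W_j-R_j/L$ support points in $X_j$.*

Take $X_j=\mathcal X$ and $W_j=\mathcal P_j$, and note that $R_j\le(2j)^d$. We obtain, w.h.p.,
$$\text{(5.1)}\quad\Longrightarrow\quad\#\operatorname{supp}\nu\ge(1-1/L)R_j. \tag{5.2}$$

## 6. Upper bound on the number of points.

By (2.2), the support lies in a very low sublevel set of $|h-p|$, for a polynomial $p$ of degree close to $m$. Such a set can contain many sample points where $h-p$ is flat. We first confine the flat part to a small region.

When $2/r$ is an integer, an *$r$-region* is a union of cubes from the partition of $\mathcal X$ into cubes of side $r$.

**Lemma 6.1.** *Let $\mathcal U$ be a complex neighbourhood of $\mathcal X$. There is a constant $C_1$ such that the following holds for all small enough $r$. If $\psi\not\equiv0$ is holomorphic on $\mathcal U$, and $\sup_{\mathcal U}|\psi|\le e^M\|\psi\|$ with $M\ge1$, then there is an $r$-region $F$ with*
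$$|F|\le r^{1/4},\qquad \big|\{x\in\mathcal X\setminus F:\ |\psi(x)|\le r^{C_1M}\|\psi\|\}\big|\le\exp(-r^{-1/3}).$$

Outside this region, the points can be counted with constant one.

**Lemma 6.2.** *Fix $r=r(N)\le L^{-9}$. The following holds w.h.p., for all integers $j\ge2/r$. If $p\in\mathcal P_j$, $\eta>0$, $F$ is an $r$-region, and*
$$Z=\{x\in\mathcal X\setminus F:\ |h(x)-p(x)|\le\eta\}$$
*has volume at most $e^{-L^3}$, then $Z$ contains at most $(1+2/L)R_j$ points of $\mathcal S$.*

It remains to show that a small region carries few support points. We fix the parameters in the following order. Let $b=3d+2$, let $b'$ be given by Lemma 5.1, and put
$$q=\lceil L^{b+3}\rceil,\qquad n_+=NL^{-b'-3d-1}.$$
Next let $r=2/\lceil2L^a\rceil$, with a constant $a\ge9$ so large that
$$q^dL^{3d}r^{1/12}\le L^{-2},\qquad NL^{B+1}r^{1/4}\le n_+/2. \tag{6.1}$$
Finally, put $n_-=\max\{L^{b'},q^d,(2/r)^d\}$.

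**Proposition 6.1.** *W.h.p., for all $\alpha$ with $n_-\le n_\alpha\le n_+$, every $r$-region of volume at most $r^{1/4}$ contains fewer than $4n_\alpha/L$ support points of $\nu_\alpha$.*

**Proposition 6.2.** *There is a constant $A$ such that w.h.p., for all $m\in\mathcal J_A$ and all $\alpha\ge m^{-(1-\theta)m}$,*
$$n_\alpha\le\frac{m^d}{d!}\Big(1+C\,\frac{\log L}{\log m}\Big).$$

## 7. Conclusion.

For the Gaussian kernel, trace penalisation spends $2^d$ points per eigenpair of the matching spectral truncation. An exhaustive search over subsets would not lower this constant. Among the directions of Definition 3.1, optimality is equivalent to an index of at most $1/2$.

The theorems concern a fixed bandwidth, a cube, and errors smaller than any power of $1/N$. At lower accuracy we only prove the polylogarithmic bound of Remark 3.2. We do not treat penalisation directions that depend on the sample, such as the negative powers of $g_\mu$ tested in [5]. We also do not prove that the eigendirections beyond rank $l$ are inaccurate.

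## Appendix A. Polynomials and analytic functions on the cube.

For $p\in\mathcal P_j$, put $\tilde p(t)=p(\cos t_1,\dots,\cos t_d)$. Cut $[0,\pi]^d$ into $(7dj)^d$ equal cubes. These cubes, and their images in $\mathcal X$, are the *cells of order $j$*.

By Bernstein's inequality, the derivative of order $k$ of $\tilde p$ along a vector $v$ is at most $(j|v|_1)^k\|p\|$. If $v$ joins two points of a cell, then $j|v|_1\le1/2$. So $p$ oscillates by at most $\|p\|/2$ on each cell. Moreover, if all derivatives of $\tilde p$ of order less than $k$ vanish at the centre of a cell, then
$$|p|\le2^{-k}\|p\|\quad\text{on that cell}. \tag{A.1}$$

Let $F$ be an $r$-region and let $j\ge1/r$. Each cube of $F$ is the image of a box with sides at least $r$. The arcsine density belongs to $L^{3/2}(\mathcal X)$, so Hölder's inequality gives
$$\#\{\text{cells of order } j\text{ meeting } F\}\le Cj^d|F|^{1/3}. \tag{A.2}$$

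**Lemma A.1.** *For every $b\ge1$ there is $b'$ such that, on $\mathcal E$ and for integers $j\in\mathcal J_{b'}$:*

*(a) if $\#I\le j^d$, there is a set $Y$ of at most $j^dL^{-b}$ points of $\mathcal X$ such that, for all $p\in\mathcal P_j$,*
$$\|p\|\le2\max\{|p(x)|:\ x\in Y\cup\{x_i\}_{i\notin I}\};$$

*(b) $\|p\|\le C^j\max_i|p(x_i)|$ for all $p\in\mathcal P_j$.*

Assertion (b) is a form of an inequality of Madych and Nelson [10].

*Proof.* (a) Put $\eta=L^{-b-1}$. At most $C\eta j^d$ cells come within $\eta$ of the boundary of $[0,\pi]^d$. The image of any other cell contains a cube of side $c\eta/j$. For $b'$ large, its interior thus contains at least $L^{b+1}$ sample points. So at most $C\eta j^d\le j^dL^{-b}$ cells contain no $x_i$ with $i\notin I$. Place one point of $Y$ in each of them and use the oscillation bound.

(b) Let $u(y)=p(y)\prod_s(1-y_s^2)^j$. The coefficient bound, rescaled to $[-1/2,1/2]^d$, gives $\|p\|\le C^j\|u\|$. A maximiser $y$ of $|u|$ therefore satisfies $\prod_s(1-y_s^2)\ge c$. Its cell of order $(2d+1)j$ contains a cube of side $c/j$, hence a point $x_i$. There, $|p(x_i)|\ge|u(x_i)|\ge\|u\|/2$. □

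We next recall a form of the Riesz decomposition. Let $V\subset\mathbb C$ be a bounded convex open neighbourhood of a real segment $J$. Let $u\le0$ be subharmonic on $V$, with $u\ge-M$ at some point of $J$. On a smaller neighbourhood of $J$,
$$u(z)=\int\log|z-\zeta|\,d\tau(\zeta)+H(z),\qquad \tau\ge0,\quad \tau(\mathbb C)+|H|+|\nabla H|\le C_{V,J}M. \tag{A.3}$$
Indeed, $-u$ is a Green potential plus a non-negative harmonic function. Its value at the given point bounds the Riesz mass of a compact neighbourhood of $J$. The remaining part is non-negative and harmonic inside that neighbourhood, and is controlled by Harnack's inequality.

**Lemma A.2** (Remez inequality). *Let $Q$ be a real cube of side $s$ and let $y\in Q$. Suppose that $\psi$ is holomorphic on the complex $\varrho s$-neighbourhood of $Q$, with $\psi(y)\ne0$ and $|\psi|\le e^M|\psi(y)|$, where $M>0$. Then, with constants depending only on $d$ and $\varrho$,*
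$$\big|\{x\in Q:\ |\psi(x)|\le e^{-tM}|\psi(y)|\}\big|\le Ce^{-ct}|Q|\qquad(t>0).$$

*Proof.* For $y'\in\partial Q$, apply (A.3) on $J=[0,1]$ to
$$u(z)=\log|\psi(y+z(y'-y))/\psi(y)|-M.$$
The integrals $\int_0^1|z-\zeta|^{-1/2}dz$ are bounded uniformly in $\zeta$. Jensen's inequality therefore gives $\int_0^1e^{-cu/M}\le C$. Apply Markov's inequality and integrate in polar coordinates about $y$. □

In particular, for $0\ne p\in\mathcal P_j$,
$$\int_{\mathcal X}|p|^{-c/j}\le C\|p\|^{-c/j}. \tag{A.4}$$

## Appendix B. Proofs.

*Proof of Lemma 5.1.* Condition on $(x_i)_{i\in I}$, and assume that $\dim U\ge j^dL^{-b}$. Put $k=\lfloor j^dL^{-b}/2\rfloor$. Choose $u_1,\dots,u_{2k}\in U$, orthonormal for the uniform probability on $\mathcal X$. Expanding in Legendre polynomials gives $\|u_t\|\le(j+1)^d$.

Let $\mathbf Z$ be the matrix with entries $\omega_i\partial_su_t(x_i)$. Its rows are indexed by the pairs $(i,s)$ with $i\notin I$, and its columns by $t$.

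We first show that, on $\mathcal E$, this matrix has a large minor. Take $Y$ from Lemma A.1(a), with exponent $b+1$. Requiring $u(0)=0$ and $\nabla u=0$ on $Y$ imposes at most $k$ conditions on $u=\sum_tc_tu_t$. Under these conditions,
$$|c|_2\le\|u\|\le d\max_s\|\partial_su\|\le2dN^B|\mathbf Zc|_2 .$$
So $\mathbf Z$ has $k$ singular values at least $N^{-B}/(2d)$. It has at most $(4dN)^k$ minors of order $k$. By the Cauchy-Binet formula, one of them is at least $N^{-Ck}$ in absolute value.

Now fix the rows and columns of a minor. The rows select $k$ scalar coordinates, belonging to at most $k$ points. The joint density of these points is at most $N^{Bk}$.

Freeze all the other coordinates. The map from the selected coordinates to the $k$ selected integrals $\int u_t\,d\mu$ is polynomial of degree at most $j$, and its Jacobian is the minor. By Bézout's theorem, each value has at most $j^k$ preimages with non-zero Jacobian. Consider the set where the Jacobian is at least $N^{-Ck}$ and the $k$ integrals are at most $(j+1)^de^{-L^{b+2}}$, in absolute value. By the area formula, its volume is at most
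$$N^{Ck}j^k\big(2(j+1)^de^{-L^{b+2}}\big)^k .$$
Integrate over the frozen coordinates and sum over the minors. The probability is at most $(N^Ce^{-L^{b+2}})^k\le N^{-3j^d}$. □

*Proof of Lemma 5.2.* Let $h_i\in\mathcal P_i$ be a best approximation of $h$. By (2.4),
$$\|G(h_i-h_{i-1})\|_{\mathcal G}\le C^ii^{(1/2-\theta)i}. \tag{B.1}$$

Suppose first that $\theta\le1/2$, and let $f=Gh_{\lfloor m\rfloor}$. Then $\|f\|_{\mathcal G}\le C^mm^{(1/2-\theta)m}$ and $\|w-f\|\le C^mm^{-\theta m}$. Hence
$$\int w\,d(\mu-\nu_\alpha)\le C^mm^{(1/2-\theta)m}\|g_\alpha\|_{\mathcal G}+C^mm^{-\theta m}. \tag{B.2}$$
With (2.3), this gives $\|g_\alpha\|_{\mathcal G}^2\le C^mm^{-m/2}\|g_\alpha\|_{\mathcal G}+C^mm^{-m}$, and the claim follows.

Suppose now that $\theta>1/2$. Summing (B.1) shows that $w\in\mathcal G$, with $\|w-\Pi_iw\|_{\mathcal G}\le C^ii^{(1/2-\theta)i}$. Expand in homogeneous parts and use Lemma A.1(b). For $p\in\mathcal P_j$, this yields
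$$|(Gp|w)_{\mathcal G}|\le C^jj^{(1-\theta)j}\max_i|(Gp)(x_i)|.$$
Take $j=\lfloor m(1-C'/\log m)\rfloor$ with $C'$ large. By (2.6), $\alpha C^jj^{(1-\theta)j}\le e^{-m}\le N^{-B}$.

The Hahn-Banach theorem then provides a signed measure $\tau$ on $\mathcal S$, of total variation at most $N^{-B}$, with $\Pi_j(g_\tau-\alpha w)=0$. By (2.5) and (2.6),
$$\|g_\tau-\alpha w\|_{\mathcal G}\le C^jj^{-j/2}+\alpha C^jj^{(1/2-\theta)j}\le C^mm^{-m/2}.$$
Up to an additive constant, the objective in (2.1) equals $\frac12\|g_\mu-g_\nu-\alpha w\|_{\mathcal G}^2$. The measure $\mu-\tau$ is non-negative, so comparison with it proves the claim. □

*Proof of Proposition 5.1.* By (2.4), we can choose $C_0$ so that (5.1) implies
$$\Big|\int Gp\,d(\mu-\nu)\Big|\le e^{-j}\|p\|\qquad\text{for all } p\in\mathcal P_j\text{ with }(Gp|w_0)_{\mathcal G}=0 .$$
Let $G_j$ be the Taylor polynomial of degree $j$ of $G$. For large $j$, we have $\|G-G_j\|\le e^{-j}$ and $G_j\ge c$ on $\mathcal X$. For an index set $I$, define
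$$U=\{G_jp:\ p\in W_j,\ (Gp|w_0)_{\mathcal G}=0,\ p(x_i)=0\text{ whenever } i\in I\text{ and } x_i\in X_j\}.$$
This subspace of $\mathcal P_{2j}$ depends only on $(x_i)_{i\in I}$.

Suppose that $I$ indexes the support of a measure violating the conclusion. Then $\dim U\ge R_j/L-1\ge(2j)^dL^{-2}$. Also, if $j\ge L^9$, every $u=G_jp\in U$ satisfies
$$\Big|\int u\,d\mu\Big|\le(2e^{-j}+Ne^{-\sqrt j})\|p\|\le e^{-L^4}\|u\|.$$
Apply Lemma 5.1 with degree $2j$ and exponent $2$. Then sum over the at most $(N+1)^{(2j)^d}$ sets $I$, and over $j$. □

*Proof of Lemma 6.1.* Normalise $\sup_{\mathcal U}|\psi|=1$, and put $u_0=\log|\psi|$. Lemma A.2, applied at a maximiser of $|\psi|$ on $\mathcal X$, gives
$$|\{x\in\mathcal X:\ u_0(x)\le-(t+1)M\}|\le Ce^{-ct},\qquad \int_{\mathcal X}|u_0|\le CM. \tag{B.3}$$
For $1\le s\le d$, let $u_s(z)$ be the supremum of $u_{s-1}$ when the $s$-th coordinate of $z$ is moved by a complex number of modulus at most $2r$. These functions are plurisubharmonic on a fixed neighbourhood of $\mathcal X$, and $u_0\le u_s\le0$.

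Fix all real coordinates except the $s$-th, which we call $t$. Put $M'=\int_{-1}^1|u_0|\,dt$, and apply (A.3) to $u_{s-1}$ with this constant. We obtain
$$u_s-u_{s-1}\le\int\log\Big(1+\frac{2r}{|t-\zeta|}\Big)d\tau(\zeta)+CM'r .$$
The integral of the right-hand side over $t\in[-1,1]$ is at most $CM'r\log(1/r)$. Integrating over the other coordinates and summing over $s$ gives
$$\int_{\mathcal X}(u_d-u_0)\le CMr\log(1/r). \tag{B.4}$$

Call $y\in\mathcal X$ *good* if
$$u_0(y)\ge-(C_1-1)M\log(1/r)\qquad\text{and}\qquad u_d(y)-u_0(y)\le M\sqrt r .$$
For $C_1$ large, (B.3) and (B.4) show that the other points have volume at most $r+C\sqrt r\log(1/r)\le r^{1/4}$. Let $F$ be the union of the cubes containing no good point.

Consider a cube with a good point $y$. In this cube, the sublevel set of the statement is contained in $\{|\psi|\le e^{-M}|\psi(y)|\}$. Lemma A.2 applies there, with $M\sqrt r$ in place of $M$. It bounds the relative volume of this set by $Ce^{-c/\sqrt r}$. Summing over the cubes completes the proof. □

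*Proof of Lemma 6.2.* Fix $j$, and put $R=R_j+1$, $n=\lceil(1+1/L)R\rceil$ and $M=\lfloor N^{-B}e^{L^3}\rfloor$. Add $M-1$ independent copies of each $x_i$, to form an array with $N$ rows.

Suppose that a set $Z$ as in the statement contains at least $n$ of the original points. The expected number of copies in $Z$ is at most $N$. So, with conditional probability at least $1/2$, the set $Z$ contains at most $3N$ entries of the array.

For fixed $F$, the entries lying in $Z$ are determined by the signs of $2MN$ affine functions of $(p,\eta)\in\mathbb R^R$. There are at most $(5MN)^R$ such sign patterns, and at most $2^{j^d}$ regions $F$.

By exchangeability, we may condition on the array and choose the original point uniformly in each row. A fixed set of at most $3N$ entries then contains at least $n$ originals with probability at most $(3N/M)^n$. The failure probability for this $j$ is therefore at most
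$$2\cdot2^{j^d}(5MN)^R(3N/M)^n\le2^{j^d+1}(15N^2)^Re^{-RL^2/2}\le N^{-R}.$$
Sum over $j$, and note that $n-1\le(1+2/L)R_j$. □

*Proof of Proposition 6.1.* For an index set $I$ of size $n\in[n_-,n_+]$, put $j_0=\lceil dn^{1/d}\rceil$ and $j=\lceil j_0L^3\rceil$. Then $R_{j_0}\ge n$ and $n\le j^d\le CnL^{3d}$. In particular, $j\in\mathcal J_{b'}$ and $j\ge\max\{q,2/r\}$.

*Step 1: Vandermonde matrices.* Fix $n$ distinct monomials of degree at most $j_0$. Let $\mathbf V_I$ be the matrix of their values, with one column for each $x_i$, $i\in I$. Denote its leading principal minors by $\Delta_t$, with $\Delta_0=1$.

Given the first $t-1$ points, $\Delta_t/\Delta_{t-1}$ is a polynomial in the $t$-th point with one coefficient equal to $1$. Its norm is thus at least $C^{-j_0}$. By (A.4) and successive conditioning,
$$\mathbb E|\Delta_n|^{-c/j_0}\le(CN^B)^n .$$
Markov's inequality and a union bound show that, w.h.p., $|\det\mathbf V_I|\ge e^{-Cj_0nL}$ for all $I$.

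No singular value of $\mathbf V_I$ exceeds $n$. Hence at most $n/L$ of them are below $e^{-j}$. Let $\mathcal C_I\subset\mathbb R^I$ be the span of the right singular vectors whose singular values are at least $e^{-j}$.

*Step 2: test functions.* For $c\in\mathcal C_I$, put
$$f_c(y)=G(y)\sum_{i\in I}c_ie^{2\gamma x_i\cdot y},$$
and let $p_c$ be its Taylor polynomial of degree $j$. Cauchy's estimates at radius $\sqrt j$ give $\|f_c-p_c\|\le C^jj^{-j/2}|c|_1$.

The coefficient of $y^\beta$ in $f_c/G$ is $(2\gamma)^{|\beta|}\sum_ic_ix_i^\beta/\beta!$. By the definition of $\mathcal C_I$, one of these coefficients with $|\beta|\le j_0$ is at least $C^{-j}|c|_1$ in absolute value. It is also a coefficient of $p_c/G$, hence at most $C^j\|p_c\|$. Therefore $c\mapsto p_c$ is injective on $\mathcal C_I$, and
$$\|f_c-p_c\|\le e^{-j}\|p_c\|. \tag{B.5}$$

*Step 3: a space that $\mu$ almost annihilates.* Let $F$ be an $r$-region with $|F|\le r^{1/4}$. Let $U$ consist of the $p_c$, with $c\in\mathcal C_I$, such that:

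- $\sum_ic_ih(x_i)=0$;
- $p_c(x_i)=0$ for all $i\in I$ with $x_i\notin F$;
- the derivatives of $\tilde p_c$ of order less than $q$ vanish at the centre of each cell of order $j$ meeting $F$.

This space depends on $F$ and $(x_i)_{i\in I}$, but not on $\alpha$. If $F$ contains at least $4n/L$ of these points, then (A.2) and (6.1) give
$$\dim U\ge\frac{4n}L-\frac nL-1-Cq^dj^dr^{1/12}\ge\frac nL\ge j^dL^{-b}.$$

Suppose in addition that $I=I_\alpha$. For $p_c\in U$, the optimality conditions (2.2) give
$$\int f_c\,d(\mu-\nu_\alpha)=\alpha\sum_ic_ih(x_i)=0 .$$
By (A.1), $|p_c|\le2^{-q}\|p_c\|$ on the support of $\nu_\alpha$. Since $\nu_\alpha$ has bounded mass, (B.5) yields
$$\Big|\int p_c\,d\mu\Big|\le C(2^{-q}+e^{-j})\|p_c\|\le e^{-L^{b+2}}\|p_c\| .$$

On $\mathcal E$, this is the event of Lemma 5.1. For each $n$, there are at most $N^{j^d}$ sets $I$ and $2^{j^d}$ regions $F$. Summing over $I$, $F$ and $n$ proves the proposition. □

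*Proof of Proposition 6.2.* There is a bounded complex neighbourhood $\mathcal U$ of $\mathcal X$ on which $|h-h_j|\le C^jE_j$ for all $j\ge1$. For $\theta=0$, this follows from the analyticity of $h$ and from $E_j\ge C^{-j}$. For $\theta>0$, sum the bounds $|h_i-h_{i-1}|\le C^iE_{i-1}$ over $i>j$. Writing $h-p=(h-h_j)+(h_j-p)$, we deduce that
$$\sup_{\mathcal U}|h-p|\le e^{C_2j}\|h-p\|\qquad\text{for all } p\in\mathcal P_j,$$
with a constant $C_2\ge1$.

Take $j=\lceil m(1+C_3\log L/\log m)\rceil$, and define $p\in\mathcal P_j$ by $Gp=\Pi_jg_\alpha/\alpha$. By (2.2) and the two estimates in (2.5), every $i\in I_\alpha$ satisfies
$$|(h-p)(x_i)|\le\alpha^{-1}C^jj^{-j}\le\alpha^{-1}C^jj^{-(1-\theta)j}\|h-p\|\le r^{C_1C_2j}\|h-p\|.$$
The middle inequality uses $\|h-p\|\ge E_j$. The last follows from (2.6), on choosing first $C_3$ and then $A$ large enough.

Lemma 6.1 provides an $r$-region $F$ with $|F|\le r^{1/4}$. By Lemma 6.2, at most $(1+2/L)R_j$ support points lie outside $F$.

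On $\mathcal E$, the region $F$ contains at most $CNL^B|F|\le n_+/2$ sample points, by (6.1). For $A$ large, it follows that $n_\alpha\le n_+$, and also $n_-\le R_j$. So either $n_\alpha<n_-\le R_j$, or Proposition 6.1 applies and
$$n_\alpha\le(1+2/L)R_j+4n_\alpha/L .$$
In both cases $n_\alpha\le(1+C/L)R_j$, which is the required bound. □

*Proof of Theorem 3.1.* Take $j=\lfloor m(1-C/\log m)\rfloor$ with $C$ large. By Lemma 5.2 and (2.6), the measure $\nu_\alpha$ satisfies (5.1). The formula for $n_\alpha$ then follows from (5.2) and Proposition 6.2.

If $\theta\le1/2$, then $w_0=0$, and every competitor in the definition of $n_\alpha^*$ also satisfies (5.1). Thus $(1-1/L)R_j\le n_\alpha^*\le n_\alpha$.

If $\theta>1/2$, Lemma 5.2 gives $\|g_\alpha\|_{\mathcal G}=(1+o(1))\,\alpha\|w\|_{\mathcal G}$. With $m'=(2-2\theta)m$, this implies
$$-\log\|g_\alpha\|_{\mathcal G}=\tfrac12m'\log m'+O(m').$$
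By (5.2), $n_\alpha^*\ge(1-C/\log m)\,m'^d/d!$.

Conversely, let $k=\lceil m'(1+C/\log m)\rceil$. Carathéodory's theorem provides a probability measure $\nu$, on at most $R_k+1$ sample points, that agrees with $\mu$ on $G\mathcal P_k$. By (2.5) and (2.6), for $C$ large,
$$\|g_\mu-g_\nu\|_{\mathcal G}\le\|g_\alpha\|_{\mathcal G}.$$
Hence $n_\alpha^*=(1+O(1/\log m))\,m'^d/d!$.

In both cases, the lower bound holds for signed measures and the upper bound is attained by a positive one. □

*Proof of Theorem 3.2.* Fix a large integer $J$. For small $\varepsilon>0$, there are $(J-1)^d$ closed cubes $Q$ of side $\pi/J$ whose closed $\varepsilon$-neighbourhoods $Q^+$ are disjoint and contained in $(0,\pi)^d$.

For each $Q$, fix a real trigonometric polynomial that is at least $1$ on $Q$ and has modulus at most $1/2$ off $Q^+$, modulo $2\pi$. For large $j$, a suitable power $\chi$ of it has total degree at most $\varepsilon j$, with $\chi\ge1$ on $Q$ and $|\chi|\le e^{-c'j}$ off $Q^+$. Here $c'>0$ depends on $J$ and $\varepsilon$.

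Let $v$ range over the real trigonometric polynomials with frequencies in $2J\mathbb Z^d$ and total degree at most $(1-\varepsilon)j$. The formula
$$\tilde p(t)=\sum_{\sigma\in\{-1,1\}^d}(\chi v)(\sigma_1t_1,\dots,\sigma_dt_d)$$
defines a polynomial $p\in\mathcal P_j$. Let $W_j$ be the space of these polynomials, and let $X_j$ be the image of $Q^+$ in $\mathcal X$.

By periodicity, $|v|$ attains its maximum on $Q$. Hence, for large $j$,
$$\|p\|\ge\tfrac12\max|v|,\qquad |p|\le2^de^{-c'j}\max|v|\ \text{ outside } X_j .$$
So $W_j$ and $X_j$ satisfy the hypothesis of Proposition 5.1. Counting frequencies gives $\dim W_j\sim(1-\varepsilon)^dJ^{-d}R_j$.

Take $j$ as in the proof of Theorem 3.1, and $A_\delta$ so large that $n_\alpha\le(1+\varepsilon)R_j$. By Proposition 5.1, each of the $(J-1)^d$ sets $X_j$ contains a proportion at least $(1-C\varepsilon)J^{-d}$ of the support. In the coordinates $t$, the normalised counting measure is therefore within Wasserstein distance $C(1/J+\varepsilon)$ of the uniform law. The cosine map is Lipschitz, and sends this law to the arcsine law. □

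*Proof of Theorem 4.1.* Here $\theta=1/2$ and $\nu_\alpha\ne0$. At a support point, $\alpha=g_\alpha(x_i)\le\|g_\alpha\|_{\mathcal G}$. By (2.3), $\|g_\alpha\|_{\mathcal G}^2\le\alpha(1-\varkappa)$. Together with (B.2) and Lemma 5.2, these inequalities give
$$m^{-m/2}=\alpha\le\|g_\alpha\|_{\mathcal G}\le1-\varkappa\le C^mm^{-m/2}. \tag{B.6}$$
Since $\sum_k\lambda_k=1$, this proves (a).

We next locate the spectrum. Ky Fan's principle and the analogue of (2.5) in $\mathcal H$ give
$$\sum_{k>R_j}\lambda_k\le C^jj^{-j}.$$
Conversely, apply the min-max principle on $\sqrt G\,\mathcal P_j$. The analogue of (2.4) and Lemma A.1(b) give, on $\mathcal E$,
$$\lambda_{R_j}\ge N^{-B}C^{-j}j^{-j}.$$
Put $s_k=(d!\,k)^{1/d}$. For $l/2\le k\le l+2$ and $A$ large, we conclude that
$$\lambda_k=e^{-s_k\log s_k+O(s_k)},\qquad \sum_{i\ge k}\lambda_i=e^{-s_k\log s_k+O(s_k)}. \tag{B.7}$$

By the definition of $l$, we have $\sum_{i>l+1}\lambda_i<1-\varkappa\le\sum_{i>l}\lambda_i$. Comparing (B.6) with (B.7) gives $m=2s_l(1+O(1/\log l))$, that is,
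$$\frac{m^d}{d!}=2^d\,l\,\big(1+O(1/\log l)\big).$$
Assertion (c) now follows from Theorem 3.1.

In (d), the operator $T_\mu-T_\nu$ has rank at most $N$. Hence
$$\|g_\mu-g_\nu\|_{\mathcal G}\le\sqrt N\,(1-\varkappa)\le C^mm^{-m/2},$$
and (5.2) applies with $j=\lfloor m(1-C/\log m)\rfloor$.

For (b), let $\vartheta_k$ be the eigenvalue of $T_{\nu_\alpha}$ associated with $e_k$. Assertion (a) and Weyl's inequality give
$$|\vartheta_k-\lambda_k|\le1-\varkappa,\qquad \|T_\mu e_k-\vartheta_ke_k\|_{\mathcal H}\le1-\varkappa .$$
Both approximate eigenvalues are thus within $2(1-\varkappa)$ of $\lambda_k$. Finally, if $k\le(1-C/\log l)\,l$ with $C$ large, then (B.7), (2.6) and monotonicity give $\lambda_k\ge e^{s_l}(1-\varkappa)$. Since $s_l\ge l^{1/d}$, this proves (b). □
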